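# Reconstruction Attacks Without Side Information Against Every Rate-Optimal Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Proofs that learning forces memorization typically rely on an adversary who knows something the learner does not, such as the data distribution. We study *blind* attacks, which are published in advance and receive only the trained parameters. Our main result is that blind reconstruction cannot be avoided at the optimal rate in stochastic convex optimization. For every constant $C$, all large $n$ and every $k$, we construct a convex Lipschitz problem in dimension $O(nk)$, a random labeling rule, and a deterministic polynomial-time attack. For every distribution of $k$-bit inputs and every $n$-sample learner with excess risk $C/\sqrt n$, the attack outputs, with probability $0.99$, a list of $\Omega(n)$ strings of which 99% are exact training inputs. The learner may be computationally unbounded and designed to defeat this attack.

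We also show that no such theorem holds for linear losses, or for convex losses with $n\gg\varepsilon^{-4}$ examples at excess risk $\varepsilon$. For general learning problems, defeating a blind attack costs at most exponentially more examples than learning does, and this is tight.

## 1 Introduction

Training examples have been extracted from language models and image classifiers (Carlini et al., 2021; Haim et al., 2022). Theory suggests that some leakage is inherent in learning. The force of such a theorem depends on what its adversary is told:

- An *informed* adversary knows the data distribution, or the rest of the training set (Attias et al., 2024; Balle et al., 2022).
- A *sampling* adversary holds fresh examples that the learner has not seen (Dwork et al., 2015; Haghifam et al., 2025).
- A *blind* adversary sees only the model, and the learner knows its code.

The standard testing ground is stochastic convex optimization (SCO), where $\Theta(1/\varepsilon^2)$ examples are needed for excess risk $\varepsilon$. Attias et al. (2024) showed that an informed adversary can recognize many training points of any accurate learner. Levi and Dagan (2026) ask for reconstruction instead of recognition. Their adversary designs the distribution, is given its parameter, and decodes with random partitions that the learner does not see.

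In these results the attack combines the model with a secret. They leave open whether an accurate model must contain its training data in a form that anyone can read. Kaplan et al. (2025) argue that such attacks should not count as reconstruction, because so much of the information comes from the adversary.

A blind attack faces a much stronger defender. The learner can run the attack on every candidate model, and can add noise, erase coordinates or plant decoys until the attack fails. We ask two questions:

(i) *Can one public algorithm read training data out of every accurate model?*

(ii) *How many more examples does a learner need to prevent this?*

**Our contributions.**

**1. Blind reconstruction in SCO.** The answer to (i) is yes (Theorem 2.2). From any learner with excess risk $\varepsilon$ and $n\le c\,\varepsilon^{-2}\log(1/\varepsilon)$ examples, a public attack recovers $\Omega(1/\varepsilon^2)$ training inputs exactly, with precision as close to one as desired. The distribution of the inputs is arbitrary. We design only the loss and the labels, and neither depends on the learner. At the optimal sample size, the attack is efficient and the dimension is proportional to the number of recovered bits.

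**2. Defenses.** Any given blind attack can be defeated at the sample size needed for uniform convergence, and in every convex problem with $O(\varepsilon^{-4})$ examples (Theorem 3.1). Our main theorem therefore needs both a nonlinear loss and an upper limit on $n$. In particular, side information cannot be removed from attacks on the linear instance used in earlier work.

**3. A tight bound for general learning problems.** At constant accuracy, a problem learnable from $m$ examples can be learned from $2^{O(m)}$ examples while defeating a given blind attack. For some problems, every accurate learner with fewer than $2^{\Omega(m)}$ examples outputs a hypothesis that begins with one of its training inputs (Theorem 3.2).

The worst-case sample sizes are as follows.

| Losses | To learn | To learn and defeat a blind attack |
|---|---|---|
| Linear | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-2})$ |
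| Convex and Lipschitz | $\Theta(\varepsilon^{-2})$ | $\Omega(\varepsilon^{-2}\log(1/\varepsilon))$ and $O(\varepsilon^{-4})$ |
| Bounded, at constant accuracy | $m$ | $2^{\Theta(m)}$ |

**Organization.** Section 2 proves the main theorem, Section 3 treats defenses, and Section 4 discusses earlier work. Appendix A contains the remaining proofs.

## 2 Blind Reconstruction in Stochastic Convex Optimization

### 2.1 Problem Setup

A learning problem is a triple $(\Theta,\mathcal Z,f)$ with $\mathcal Z$ finite. An example $z=(x,y)$ consists of an *input* $x\in\{0,1\}^k$ and a *label* $y$. The risk under a distribution $\mathcal D$ is $F_{\mathcal D}(\theta)=\mathbb E_{z\sim\mathcal D}f(\theta,z)$, and $F_S$ is the empirical risk on a sample $S$. A possibly randomized map $\mathcal A:\mathcal Z^n\to\Theta$ is an *$\varepsilon$-learner* if
$$\mathbb E_{S\sim\mathcal D^n}F_{\mathcal D}(\mathcal A(S))\le\min_\theta F_{\mathcal D}(\theta)+\varepsilon\qquad\text{for every }\mathcal D .$$

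In a *convex instance*, $\Theta$ is the Euclidean unit ball of dimension $d$ and every $f(\cdot,z)$ is convex and 1-Lipschitz. Stochastic gradient descent is then an $\varepsilon$-learner once $n\ge1/\varepsilon^2$. Every problem below is a convex instance or has finite $\Theta$.

**Definition 2.1 (Blind reconstruction game).** A *blind attack* is a deterministic map $R$ from $\Theta$ to lists of strings in $\{0,1\}^k$.

1. The problem and $R$ are published.
2. A learner $\mathcal A$ is chosen, with full knowledge of both.
3. Nature chooses $\mathcal D$ and draws $S\sim\mathcal D^n$. The learner outputs $\hat\theta=\mathcal A(S)$.
4. The adversary outputs $R(\hat\theta)$.

We say that $\mathcal D$ has *input min-entropy* $\kappa$ if no input has probability above $2^{-\kappa}$. A list of length $\ell$ chosen independently of $S$ then contains a training input with probability at most $n\ell2^{-\kappa}$.

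### 2.2 Main Reconstruction Theorem

A *labeling rule* $\omega$ assigns a random label to each input. Let $\mathcal D_{P,\omega}$ denote the distribution that draws $x\sim P$ and labels it by $\omega$.

**Theorem 2.2 (Blind reconstruction).** *For every $\eta\in(0,1/2]$ there is $c>0$ with the following property. Let $\varepsilon\le c$, $k\ge1$ and $n\le c\,\varepsilon^{-2}\log(1/\varepsilon)$. There are a convex instance, a blind attack $R$ and a finite set $\Omega$ of labeling rules such that the following holds for every distribution $P$ on $\{0,1\}^k$ and every $\varepsilon$-learner with $n$ examples.*

*With probability at least $1-\eta$ over a uniform $\omega\in\Omega$, the sample $S\sim\mathcal D_{P,\omega}^n$ and the learner's coins:*

1. *the list $R(\hat\theta)$ has at least $c/\varepsilon^2$ entries;*
2. *at least a $1-\eta$ fraction of its entries are the inputs of pairwise different training examples.*

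*If $n\le C/\varepsilon^2$, then for fixed $C$ and $\eta$ the dimension is $O(k/\varepsilon^2)$ and $R$ uses $\mathrm{poly}(k,1/\varepsilon)$ arithmetic operations.*

Taking $\varepsilon$ to be a constant multiple of $1/\sqrt n$ gives the statement in the abstract. The number of recovered inputs is optimal in order, since a learner may discard all but $\lceil1/\varepsilon^2\rceil$ examples.

### 2.3 Proof Overview and Construction

**Proof overview.** The model is divided into *cells*, each associated with a secret hypergraph. A cell has one block of coordinates for every vertex set $W$, and is rewarded for naming the hypergraph induced on $W$. An example reveals the hypergraph with one vertex deleted, and that vertex encodes one symbol of the example's input. The learner can therefore fill in every block except those whose set $W$ contains all the deleted vertices.

A second term of the loss, the *audit*, penalizes two things. One is guessing in a block that the learner does not know. The other is leaving blocks blank in a pattern that depends on any undeleted vertex. The pattern of blanks must then point to a symbol of a training input, and the attack can see this pattern without knowing the hypergraph. An error-correcting code assembles the symbols into inputs.

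**The secret of a cell.** Fix integers $r,q,M$ and let $V=[q]\times[M]$. The first coordinate of a vertex is its *symbol*. A *face* is a set of $r+1$ vertices. A hypergraph on $W\subseteq V$ assigns a bit to every face inside $W$, and $H[W]$ denotes restriction to $W$.

The secret consists of a uniformly random hypergraph $H$ on $V$ and, for each $s\in[q]$, a uniformly random *marked* vertex $u_s\in\{s\}\times[M]$. These choices are independent.

**The coordinates of a cell.** Let $\mathcal E$ be the space of vectors $w=(w_W)_{W\subseteq V}$, where the block $w_W$ has one real coordinate for each hypergraph on $W$. Give it the inner product
$$\langle w,w'\rangle=\mathbb E_W\langle w_W,w'_W\rangle ,$$
where $W$ is a uniformly random subset of $V$. Let $\phi(H)$ be the unit vector whose block $W$ is the standard basis vector indexed by $H[W]$.

**Cards and audits.** A cell can be observed in two ways.

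- The *card* for symbol $s$ reveals $u_s$ and $H[V\setminus\{u_s\}]$. It determines a vector $v\in\mathcal E$, with $v_W=\phi(H)_W$ if $u_s\notin W$ and $v_W=0$ otherwise.
- An *audit* draws a set $A\subseteq V$ that contains every marked vertex, and each other vertex independently with probability $1/2$. It reveals $A$ and the value of $H$ on every face not contained in $A$. It determines the polytope
$$K=\operatorname{conv}\{\phi(H'):H'\text{ agrees with the revealed values}\}.$$

For every card and every audit,
$$\|v\|\le1,\qquad\langle\phi(H),v\rangle=\tfrac12,\qquad\phi(H)\in K.\tag{1}$$

**The code.** We use the following standard fact, proved in Appendix A.1.

**Lemma 2.3.** *For every $\gamma\in(0,1)$ there is $q$ such that, for every $k$, some code $\mathrm{Enc}:\{0,1\}^k\to[q]^L$ with $L=O_\gamma(k)$ has two properties. Distinct codewords agree in at most $\gamma^2L$ positions. For fixed $\gamma$, the codewords that agree with a given word of $([q]\cup\{\bot\})^L$ in at least $\gamma L$ positions can be listed in time $\mathrm{poly}(k)$.*

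**Parameters.** Let $B$ be the largest power of two not exceeding $\eta^2/(256\varepsilon^2)$, and set
$$r=\Big\lceil\frac{2n}{B}+\log_2\frac{128}{\eta^2}\Big\rceil,\qquad\gamma=\frac1{32r},\qquad\tau=\frac{2^{-r}}{200r},\qquad\sigma=\frac\tau{15}.$$
Take $q$ and $L$ from Lemma 2.3. Let $G$ be the smallest power of two with $\sqrt G\ge128/(\eta\gamma\sigma)$. The integer $M$ is chosen in Section 2.6 and depends only on $r$ and $\eta$.

We have $G=O(r^44^r/\eta^2)$ and $n/B\le512\,c\,\eta^{-2}\log(1/\varepsilon)$. If $c$ is small enough in terms of $\eta$, then $G=O_\eta(1/\varepsilon)$, and hence $G\le B$. This is the only use of the upper bound on $n$.

**The instance.** There are $BL$ cells, indexed by $(b,j)\in[B]\times[L]$. We call $b$ the *bucket* of the cell. Partition the buckets into groups of size $G$, and write $b\sim b'$ for buckets in the same group. A labeling rule $\omega$ is a choice of secret for every cell. It labels an input $x$ with:

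1. a uniformly random *home bucket* $\beta\in[B]$;
2. for each $j$, the card of cell $(\beta,j)$ for the symbol $\mathrm{Enc}(x)_j$, with vector $v_j$;
3. for each $b\sim\beta$ and each $j$, an independent audit of cell $(b,j)$, with polytope $K_{b,j}$.

The parameter is $\theta=(w_{b,j})\in\mathcal E^{BL}$, with the Euclidean norm $\|\theta\|^2=\frac1{BL}\sum_{b,j}\|w_{b,j}\|^2$. The loss is
$$f(\theta,z)=\frac1{2L\sqrt B}\Big[-\sum_j\langle w_{\beta,j},v_j\rangle+\frac1{\sqrt G}\sum_{b\sim\beta}\sum_j\operatorname{dist}(w_{b,j},K_{b,j})\Big].\tag{2}$$
It is convex. By Cauchy–Schwarz, each of the two terms in brackets is $L\sqrt B$-Lipschitz in $\theta$, so $f$ is 1-Lipschitz.

### 2.4 Soundness and Recall in One Cell

The attack uses one statistic. The *score* of a vertex $u$ under $w\in\mathcal E$ is
$$\operatorname{sc}_u(w)=\mathbb E_W\big[(1-2\cdot\mathbf 1[u\in W])\,\|w_W\|^2\big].$$
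It measures how much emptier the blocks containing $u$ are than the others.

**Lemma 2.4 (Points that pass an audit).** *Let $w\in K$ for an audit with set $A$, and put $h(W)=\|w_W\|^2$. Then $0\le h\le1$, the function $h$ is non-increasing under inclusion, and $h(W)=h(W\cap A)$. Moreover, $w$ vanishes on each coordinate whose hypergraph contradicts a revealed value.*

*Proof.* Write $w=\mathbb E\,\phi(H')$ for a random $H'$ that agrees with the revealed values. The last claim is immediate. If $H''$ is an independent copy of $H'$, then
$$h(W)=\Pr\big[H'[W]=H''[W]\big].$$
This probability is non-increasing in $W$. It depends only on $W\cap A$ because $H'$ and $H''$ can differ only on faces inside $A$. ∎

A *view* of a cell consists of the cards for a fixed sequence of symbols and a fixed number of independent audits. Let $T$ be the set of marked vertices shown by its cards. Let $A^*$ be the intersection of its audit sets, with $A^*=V$ if there are none. Note that $T\subseteq A^*$.

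Fix $M_0\ge2$ with $\Pr[\mathrm{Bin}(M_0,1/2)\le r]\le10^{-3}$. A view is *regular* if $|T|\le r$ and $A^*$ contains at least $M_0$ vertices of every symbol. For $w\in\mathcal E$, define
$$\delta(w)=\mathbb E\big[\operatorname{dist}(w,K)\mid\text{view}\big],$$
where the expectation is over the secret and a fresh audit. Since $K$ lies in the unit ball,
$$\|w\|\le1+\delta(w).\tag{3}$$

**Lemma 2.5 (Reading a cell).** *Fix a regular view and a vector $w$ with $\delta(w)\le\sigma$.*

*(a) Soundness: every vertex with score at least $\tau$ belongs to $T$.*

*(b) Recall: if $\|w\|\ge1/8$, some vertex has score at least $\tau$.*

*Proof.* Write $\delta=\delta(w)$. All probabilities are conditional on the view.

**Step 1: The posterior.** All secrets consistent with the view give it the same probability, so the posterior is uniform over them. For each symbol without a card, the marked vertex is uniform among the vertices of $A^*$ with that symbol. The unrevealed faces are exactly those $e$ with $T\subseteq e\subseteq A^*$. Their bits are uniform and independent of the marked vertices.

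A vertex outside $T$ is therefore marked with probability at most $1/2$. For the set $A$ of the fresh audit, this gives
$$\Pr[u\notin A]\ge1/4\qquad\text{for every }u\notin T.\tag{4}$$

**Step 2: Soundness.** By (3), $\|w\|\le2$. For any $w'$ in the unit ball, Cauchy–Schwarz gives
$$|\operatorname{sc}_u(w)-\operatorname{sc}_u(w')|\le\|w-w'\|\,\|w+w'\|\le3\|w-w'\|.\tag{5}$$
If $u\notin A$, Lemma 2.4 shows that $\operatorname{sc}_u$ vanishes on $K$, so $|\operatorname{sc}_u(w)|\le3\operatorname{dist}(w,K)$. By (4), every $u\notin T$ has $|\operatorname{sc}_u(w)|\le12\delta<\tau$. This proves (a).

**Step 3: Unknown blocks are nearly blank.** Let $\mathcal W$ be the family of sets $W\supseteq T$ with $|W\cap A^*|\ge r+1$. Write $w^\circ$ for the projection of $w$ onto the blocks in $\mathcal W$.

Each $W\in\mathcal W$ contains an unrevealed face $e$. Since $|T|\le r$, this face has a vertex outside $T$. By (4), the fresh audit reveals $H(e)$ with probability at least $1/4$, and $H(e)$ is a fair bit independent of $A$. So every coordinate of block $W$ is contradicted with probability at least $1/8$.

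Let $X$ be the norm of the part of $w^\circ$ on contradicted coordinates. Then $\mathbb EX^2\ge\|w^\circ\|^2/8$ and $X\le\|w^\circ\|$, so $\mathbb EX\ge\|w^\circ\|/8$. Lemma 2.4 gives $X\le\operatorname{dist}(w,K)$. Hence
$$\|w^\circ\|\le8\delta.\tag{6}$$

**Step 4: Recall.** Fix an outcome of the fresh audit and a point $w'\in K$ with $\|w-w'\|\le\delta$. Put $h(W)=\|w'_W\|^2$. For $T'\subseteq T$, let
$$g(T')=\mathbb E_W[h(W)\mid W\cap T=T'].$$
By Lemma 2.4, $g$ is non-increasing. Its average is $\|w'\|^2$, so
$$g(\emptyset)\ge(1/8-\sigma)^2\ge0.015.$$
By (6), the projection of $w'$ onto the blocks in $\mathcal W$ has norm at most $9\delta$. Using $h\le1$ and regularity,
$$g(T)\le2^r(9\delta)^2+\Pr_W[W\notin\mathcal W\mid W\supseteq T]\le81\cdot2^r\sigma^2+10^{-3}\le0.002.$$

Thus $T\ne\emptyset$. Add the elements of $T$ one at a time. At some step, adding a vertex $u$ lowers $g$ by at least $1/(100r)$. Every term in the following sum is nonnegative, so
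$$\operatorname{sc}_u(w')=2^{-|T|}\sum_{T'\subseteq T\setminus\{u\}}\big(g(T')-g(T'\cup\{u\})\big)\ge\frac{2^{-r}}{100r}=2\tau.$$
By (5), $\operatorname{sc}_u(w)\ge2\tau-3\sigma\ge\tau$. ∎

### 2.5 The Reconstruction Algorithm

**Algorithm 1 (Blind Reconstruction).** The input is $\hat\theta=(w_{b,j})$. For each bucket $b$:

1. For each $j\in[L]$, let $a_j$ be the symbol of the first vertex $u$ with $\operatorname{sc}_u(w_{b,j})\ge\tau$. If there is none, let $a_j=\bot$.
2. If some codeword $\mathrm{Enc}(x)$ agrees with $(a_1,\dots,a_L)$ in at least $\gamma L$ positions, append the first such $x$ to the output.

The algorithm uses neither $P$ nor $\omega$.

### 2.6 Proof of Theorem 2.2

The inputs and home buckets are independent of $\omega$. Given them, the sample contains one view of each cell, and the pairs (secret, view) are independent across cells. The output $\hat\theta$ depends on $\omega$ only through $S$. So, given $(S,\hat\theta)$, each secret has the posterior law determined by its own view.

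Write $\hat\theta=(w_{b,j})$ and $\delta_{b,j}=\delta(w_{b,j})$. Let $\operatorname{avg}$ denote the average over all cells.

**Step 1: What accuracy forces.** Let $F_\omega$ be the risk under $\mathcal D_{P,\omega}$. A bucket is the home of an example with probability $1/B$, and is audited by it with probability $G/B$. By (2),
$$F_\omega(\hat\theta)=\frac1{2\sqrt B}\operatorname{avg}\Big(-\langle w_{b,j},\bar v_{b,j}\rangle+\sqrt G\;\mathbb E\operatorname{dist}(w_{b,j},K_{b,j})\Big),$$
where $\bar v_{b,j}$ is the mean card vector of the cell and the expectation is over a fresh audit. By (1), placing $\phi(H)$ in every cell gives a point of $\Theta$ with risk $-1/(4\sqrt B)$.

The conditional expectation of the excess risk given $(S,\hat\theta)$ is nonnegative and has mean at most $\varepsilon$. With probability at least $1-\eta/2$, it is at most $2\varepsilon/\eta\le1/(8\sqrt B)$. On this event, since $\|\bar v_{b,j}\|\le1$,
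$$\tfrac14+\sqrt G\operatorname{avg}\delta_{b,j}\le\operatorname{avg}\|w_{b,j}\|\le1.\tag{7}$$

Call a cell *active* if $\|w_{b,j}\|\ge1/8$. By (3), $\|w_{b,j}\|\le\frac18+\mathbf 1[\text{active}]+\delta_{b,j}$. So (7) implies that at least $1/8$ of the cells are active. Call a bucket *active* if at least $L/16$ of its cells are. Then at least $B/16$ buckets are active.

**Step 2: Most buckets are clean.** Call a bucket *clean* if:

- (C1) it is the home of at most $r$ training examples;
- (C2) at most $\gamma L/4$ of its cells have fewer than $M_0$ vertices of some symbol in $A^*$;
- (C3) at most $\gamma L/4$ of its cells have $\delta_{b,j}>\sigma$.

The number of examples with a given home is $Y\sim\mathrm{Bin}(n,1/B)$. Thus (C1) fails with probability at most $2^{-r}\,\mathbb E2^Y\le2^{-r}e^{n/B}\le\eta^2/128$.

The number of audits of a given cell has mean $nG/B\le rG$. It exceeds $t_0=1024rG/(\gamma\eta^2)$ with probability at most $\gamma\eta^2/1024$. After $t$ audits, each unmarked vertex lies in $A^*$ independently with probability $2^{-t}$. Choose $M$ so large that
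$$q\cdot\Pr[\mathrm{Bin}(M-1,2^{-t_0})<M_0]\le\gamma\eta^2/1024.$$
Each cell is then counted in (C2) with probability at most $\gamma\eta^2/512$. By Markov's inequality, (C2) fails with probability at most $\eta^2/128$.

By Markov's inequality again, with probability at least $1-\eta/2$, at most $\eta B/32$ buckets violate (C1) or (C2). Under (7), the fraction violating (C3) is at most $4/(\gamma\sigma\sqrt G)\le\eta/32$.

Altogether, with probability at least $1-\eta$, at least $B/16$ buckets are active and at most $\eta B/16$ are not clean. We work on this event.

**Step 3: Clean buckets give no false outputs.** In a clean bucket $b$, Lemma 2.5 applies to all but $\gamma L/2$ cells. In each cell to which it applies, $a_j$ is either $\bot$ or $\mathrm{Enc}(x_i)_j$ for a training example $i$ with home $b$. If $x$ is not the input of such an example, its codeword agrees with $(a_j)$ in at most
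$$\gamma L/2+r\gamma^2L<\gamma L$$
positions. So $x$ is not output by this bucket.

**Step 4: Clean active buckets give an output.** If the bucket is also active, Lemma 2.5 supplies at least $L/16-\gamma L/2\ge L/32$ positions at which $a_j$ matches the codeword of one of its examples. There are at most $r$ such examples. One of them matches in at least $L/(32r)=\gamma L$ positions.

**Step 5: Conclusion.** Clean buckets contribute at least $(1-\eta)B/16$ entries. These are inputs of different examples, because each example has one home. The other buckets contribute at most $\eta B/16$ entries. This proves claim 2. Claim 1 follows from $(1-\eta)B/16\ge2^{-14}\eta^2/\varepsilon^2$.

If $n\le C/\varepsilon^2$, then $r$ is bounded in terms of $C$ and $\eta$, and so are $q$, $G$, $M$ and $\dim\mathcal E$. Hence $d=BL\dim\mathcal E=O(k/\varepsilon^2)$. The scores take $O(d)$ operations, and Lemma 2.3 decodes each bucket in time $\mathrm{poly}(k)$. ∎

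## 3 Preventing Blind Reconstruction

A blind attack has *list size* $\ell$ if it never outputs more than $\ell$ strings. It *hits* if at least one of them is a training input.

### 3.1 Uniform Convergence and Convex Losses

**Theorem 3.1 (Defenses).** *Fix a blind attack of list size $\ell$ and $\varepsilon,\eta\in(0,1)$. In each case below there is an $\varepsilon$-learner with $n$ examples against which the attack hits with probability at most $\eta+n\ell2^{-\kappa}$, on every distribution of input min-entropy $\kappa$.*

*(a) $\mathbb E\sup_\theta|F_S(\theta)-F_{\mathcal D}(\theta)|\le\eta\varepsilon/4$ for every $\mathcal D$.*

*(b) The problem is a convex instance and $n\ge64/(\eta\varepsilon^4)$.*

*Proof.* In each case we define a nonempty set $\Gamma(S)$ of accurate outputs. We also define a point $\theta_{\mathcal D}$, depending only on $\mathcal D$, that lies in $\Gamma(S)$ with probability at least $1-\eta$. The learner outputs a point of $\Gamma(S)$, choosing one on which the attack does not hit whenever possible. A hit then requires that $\theta_{\mathcal D}\notin\Gamma(S)$, or that the fixed list $R(\theta_{\mathcal D})$ contains a training input. This gives the stated bound.

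For (a), let $\theta_{\mathcal D}$ minimize $F_{\mathcal D}$, and let $\Gamma(S)=\{\theta:F_S(\theta)\le\min F_S+\varepsilon/2\}$. With probability at least $1-\eta$ we have $\sup|F_S-F_{\mathcal D}|\le\varepsilon/4$, and then $\theta_{\mathcal D}\in\Gamma(S)$. Any selection from $\Gamma(S)$ has expected excess risk at most $\varepsilon/2+\eta\varepsilon/2\le\varepsilon$.

For (b), let $\theta_S$ and $\theta_{\mathcal D}$ minimize $F_S+\frac\varepsilon2\|\cdot\|^2$ and $F_{\mathcal D}+\frac\varepsilon2\|\cdot\|^2$ over $\Theta$. By strong convexity, replacing one example moves $\theta_S$ by at most $2/(\varepsilon n)$. The usual stability argument (Bousquet and Elisseeff, 2002) gives $\mathbb E[F_{\mathcal D}(\theta_S)-F_S(\theta_S)]\le2/(\varepsilon n)$. So $\theta_S$ has expected regularized excess risk at most $2/(\varepsilon n)$, and strong convexity yields
$$\mathbb E\|\theta_S-\theta_{\mathcal D}\|^2\le\frac4{\varepsilon^2n}.$$
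Let $\Gamma(S)$ be the set of points of $\Theta$ within $\varepsilon/4$ of $\theta_S$. It misses $\theta_{\mathcal D}$ with probability at most $64/(\varepsilon^4n)\le\eta$. Any selection from it has expected excess risk at most $\varepsilon/2+2/(\varepsilon n)+\varepsilon/4\le\varepsilon$. ∎

For a 1-Lipschitz linear loss, the left side of (a) is at most $1/\sqrt n$. Hence $16/(\eta\varepsilon)^2$ examples suffice in every dimension, and no linear instance can satisfy Theorem 2.2 for large $k$.

### 3.2 General Learning Problems

Without convexity or uniform convergence, a defense still exists, but it can be exponentially expensive.

**Theorem 3.2 (The price is exponential).** *Consider problems with finite $\Theta$ and losses in $[0,1]$, and let $\varepsilon\in(0,1/2]$.*

*(a) Suppose a problem has an $\varepsilon$-learner with $m$ examples. Fix $\kappa$ and a blind attack of list size $\ell$. Put $t=\lceil\ell/\varepsilon\rceil$ and $n=m\lceil mt^m/\varepsilon^2\rceil$. Some learner with $n$ examples satisfies*
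$$\mathbb E[\text{excess risk}]+\Pr[\text{the attack hits}]\le4\varepsilon+(nt)^22^{-\kappa}$$
*on every distribution of input min-entropy $\kappa$.*

*(b) For all $n\ge2$ and $k\ge1$ there is a problem with the following properties. It has a $5\varepsilon$-learner with $O(\varepsilon^{-4}+\varepsilon^{-2}\log n)$ examples. For every input distribution of min-entropy $\kappa$ and every $\alpha$-learner with at most $n$ examples, there is a labeling function under which the first $k$ bits of the learner's output are a training input with probability at least $1-\alpha-(n+1)2^{-\kappa}$.*

For fixed $\varepsilon$ and $\ell$, part (a) uses $2^{O(m)}$ examples, and part (b) shows that $2^{\Omega(m)}$ can be necessary. The proofs are in Appendices A.2 and A.3.

## 4 Related Work

**Reconstruction and traceability.** Our starting point is the work of Levi and Dagan (2026). Their SCO theorem concerns whole examples in the linear instance, with a designed distribution, an informed adversary and dimension $\tilde\Omega(n^8)$. They also replace knowledge of the mean by polynomially many fresh samples, and they list adaptive defenses as a direction for future work. Our proofs do not use their results.

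Attias et al. (2024) and Voitovych et al. (2025) prove that accurate SCO learners are vulnerable to membership inference, building on fingerprinting (Bun et al., 2014; Dwork et al., 2015). Those attacks are given the candidate point and information about the distribution. The attack of Dinur and Nissim (2003) recovers secret bits from answers that are more accurate than sampling error, which a population guarantee does not require.

**The adversary's knowledge.** Cohen et al. (2024) and Kaplan et al. (2025) study how side information affects the meaning of reconstruction. Haghifam et al. (2025) show that membership inference can need many reference samples. Refael et al. (2025) show that certain attacks on neural networks fail without prior knowledge of the data. To our knowledge, Theorem 2.2 is the first reconstruction theorem for all rate-optimal SCO learners in which the adversary has no side information.

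**Memorization.** Feldman (2020) shows that memorizing labels can be necessary. Brown et al. (2021) and Feldman et al. (2025) lower-bound the mutual information between model and sample, conditional on the distribution. Brown et al. leave efficient recovery to future work. Our buckets play a role similar to their subpopulations.

**Sources of the techniques.** Giving each example a random half of a family of constraints is the device that Shalev-Shwartz et al. (2010) and Feldman (2016) use to break uniform convergence. The cards are a form of replicated secret sharing (Ito et al., 1987). The last decoding step is the traceability argument of Chor et al. (1994), with list decoding as in Silverberg et al. (2001). Appendix A.2 uses a supersample in the style of Steinke and Zakynthinou (2020). Appendix A.3 iterates the symmetric-polynomial key scheme of Blundo et al. (1992).

## 5 Conclusion

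In stochastic convex optimization, learning at the optimal rate can force a model to contain a constant fraction of its training inputs in publicly readable form. This holds even when the learner knows exactly how the model will be read. The phenomenon requires a failure of uniform convergence, and in general learning problems the cost of avoiding it can be exponential.

**Limitations.** The loss and labels are engineered, and the attack recovers inputs but not labels. The constant in $d=O(nk)$ grows extremely fast with $C$ and $1/\eta$. The defenses handle one given attack, need not be efficient, and promise nothing against informed adversaries.

**Future directions.** We do not determine the exact cost of defense in SCO, which lies between $\varepsilon^{-2}\log(1/\varepsilon)$ and $\varepsilon^{-4}$. Our construction stops at the lower end because a learner with $r$ different cards is ignorant of at most a $2^{-r}$ fraction of a cell's blocks. It is also open whether a loss used in practice forces blind reconstruction.

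## Appendix A: Deferred Proofs

### A.1 Proof of Lemma 2.3

We use the theorem of Guruswami and Sudan (1999). Given $N$ distinct points of $\mathbb F^2$, all polynomials of degree at most $D\ge1$ that pass through more than $\sqrt{DN}$ of them can be listed in time $\mathrm{poly}(N,|\mathbb F|)$.

Put $\zeta=\gamma^3/64$ and $q=\lceil4^{1/\zeta}\rceil$. Let $a$ be least such that $\zeta2^a\ge1$ and $\zeta a2^a\ge k$, and let $\mathbb F$ be the field of size $2^a$.

At most $2^aq^{(1-\zeta)a}\le q^a2^{-a}$ words of $[q]^a$ agree with a given word in more than $\zeta a$ positions. A greedy search therefore finds an inner code $\mathbb F\to[q]^a$ with pairwise agreement at most $\zeta a$, in time $\mathrm{poly}(k)$.

Identify inputs with distinct polynomials of degree at most $\zeta2^a$. Encode an input by evaluating its polynomial on all of $\mathbb F$ and applying the inner code to each value. Then $L=a2^a=O_\gamma(k)$, and distinct codewords agree in at most $2\zeta L\le\gamma^2L$ positions.

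To decode, list for each segment of length $a$ the inner codewords that agree with it in at least $\gamma a/2$ positions. There are at most $4/\gamma$ of them. Otherwise, inclusion–exclusion applied to $p=\lceil4/\gamma\rceil$ of them would give $1\ge p\gamma/2-\binom p2\zeta>1$.

This produces $N\le4\cdot2^a/\gamma$ points of $\mathbb F^2$. If a codeword has total agreement at least $\gamma L$, its polynomial passes through at least $\gamma2^a/2$ of these points. That exceeds $\sqrt{\zeta2^aN}\le\gamma2^a/4$, so the polynomial is found. ∎

### A.2 Proof of Theorem 3.2(a)

Learners form a compact convex set, and for each $\mathcal D$ the quantity to be bounded is affine in the learner. By the minimax theorem, it suffices to prove the bound on average over $\mathcal D\sim\Pi$, for each finitely supported prior $\Pi$ on distributions of input min-entropy $\kappa$.

Let $\mathcal A$ be the given $m$-sample learner. Let $Q_S=\mathbb E[\mathcal D\mid S]$ be the law of a fresh example given $S$.

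**The learner.** For a table $\mathsf T\in\mathcal Z^{n\times t}$ and a selection $s\in[t]^n$, write $\mathsf T(s)=(\mathsf T_{i,s_i})_{i\le n}$. Given $S$:

1. Draw $\mathcal D'$ from the posterior of $\mathcal D$, and draw $s^0\in[t]^n$ uniformly.
2. Form a table with $\mathsf T(s^0)=S$, filling the other entries independently from $\mathcal D'$.
3. Draw independent uniform selections $s^1,\dots,s^m$ and examples $z^j\sim Q_{\mathsf T(s^j)}$.
4. Output $\mathcal A(z^1,\dots,z^m)$.

**Step 1: The attack rarely hits.** The pair $(\mathcal D',S)$ has the law of $(\mathcal D,S)$. So the entries of $\mathsf T$ are independent draws from $\mathcal D'$, and $s^0$ is independent of $\mathsf T$. The output depends only on $\mathsf T$ and fresh coins.

Except with probability $(nt)^22^{-\kappa}$, the inputs in the table are distinct. In that case each listed string is a training input with probability at most $1/t$. The attack therefore hits with probability at most $\varepsilon+(nt)^22^{-\kappa}$.

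**Step 2: A change of measure.** Given $(\mathsf T,s^0)$, a test example $z^0$ has law $Q_{\mathsf T(s^0)}$. The expected risk is therefore
$$\mathbb E f(\mathcal A(z^1,\dots,z^m),z^0),\tag{8}$$
where $s^0,\dots,s^m$ are uniform, mutually independent and independent of $\mathsf T$.

Consider a second law for the selections. Split the rows into $m$ blocks of $n'=n/m$ rows. Form a set $I$ by choosing one uniform row from each block, and draw $s^*\in[t]^I$ uniformly. Draw $s^0,\dots,s^m$ independently and uniformly, subject to being equal to $s^*$ on $I$.

The density of the second law with respect to the first is $\prod_{i=1}^m(t^mN_i/n')$, where $N_i$ counts the rows of block $i$ on which all $m+1$ selections coincide. Under the first law the $N_i$ are independent $\mathrm{Bin}(n',t^{-m})$ variables. The density thus has second moment at most $(1+t^m/n')^m\le e^{\varepsilon^2}$.

The total variation distance between the two laws is at most $\frac12\sqrt{e^{\varepsilon^2}-1}\le\varepsilon$. Passing to the second law changes (8) by at most $\varepsilon$.

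**Step 3: Accuracy.** Under the second law, given $(\mathsf T,I,s^*)$, the examples $z^0,\dots,z^m$ are independent draws from one distribution $Q^*$. So (8) is at most $\varepsilon+\mathbb E\min_\theta F_{Q^*}(\theta)$.

Let $S_I$ be the $m$ entries of $\mathsf T(s^0)$ in the rows of $I$. They are determined by $(\mathsf T,I,s^*)$, so
$$\mathbb E\min_\theta F_{Q^*}(\theta)\le\mathbb Ef(\mathcal A(S_I),z^0).$$
The selection $s^0$ is still uniform and independent of $(\mathsf T,I)$. Hence $(S_I,z^0)$ is distributed as $m+1$ independent draws from $\mathcal D\sim\Pi$, and the right side is at most $\mathbb E\min F_{\mathcal D}+\varepsilon$.

The expected excess risk is at most $3\varepsilon$. Adding Step 1 completes the proof. ∎

### A.3 Proof of Theorem 3.2(b)

**The problem.** Let $h=\lceil1/\varepsilon\rceil$ and $N=2^h$. Identify the inputs with the field $\mathbb F_0$ of size $2^k$. For $1\le l\le N$, let $\mathbb F_l$ be the set of pairs $(a,g)$, where $a\in\mathbb F_{l-1}$ and $g\in\mathbb F_{l-1}[Y,Z]$ is symmetric of degree at most $n$ in each variable. Its size is a power of two, and we fix any field structure on it.

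An element $u\in\mathbb F_N$ has a prefix $u_l\in\mathbb F_l$ at each level $l$. Examples are elements $z\in\mathbb F_N$, with input $z_0$. Two elements with prefixes $(a,g)$ and $(a',g')$ at level $l$ *agree at level $l$* if $g(a',Z)=g'(a,Z)$ as polynomials.

A hypothesis is a pair $(u,J)$, where $u\in\mathbb F_N$ and $J\subseteq[N]$ is a dyadic interval. It is written starting with $u_0$. An example *accepts* it if the example agrees with $u$ at every level in $J$. The reward is $(\log_2|J|)/h$ on acceptance and zero otherwise. The loss is one minus the reward.

**Step 1: Disagreement exposes a prefix.** Suppose that $z$ and $z'$ both agree with $u$ at level $l$, but not with each other. Write $z_l=(a,g)$, $z'_l=(a',g')$ and $u_l=(b,g^*)$. By agreement and symmetry,
$$g(a',b)=g(b,a')=g^*(a,a')=g^*(a',a)=g'(b,a)=g'(a,b).$$
So $b=u_{l-1}$ is one of at most $n$ roots of the nonzero polynomial $g(a',Z)-g'(a,Z)$.

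**Step 2: The problem is easy to learn.** From a pair of examples $z,z'$, collect $z$ and all such roots at all levels where the pair disagrees. Extend each root to $\mathbb F_N$ by zero polynomials. Pair each collected element with every dyadic interval. This gives at most $2N(1+Nn)$ candidates.

Let $(u,J)$ be an optimal hypothesis for an arbitrary distribution. If $|J|=1$, or if it is accepted with probability below $\varepsilon$, every output has excess risk at most $\varepsilon$. Otherwise let $J^-$ and $J^+$ be the lower and upper halves of $J$. Let $Q$ be the distribution conditioned on accepting $(u,J)$. There are two cases.

- Two draws from $Q$ disagree at some level of $J^+$ with probability at least $\varepsilon$. By Step 1, such a pair yields a candidate with interval $J^-$ that is accepted whenever $(u,J)$ is.
- They disagree with smaller probability. By Markov's inequality, for at least half of the draws $z\sim Q$, the candidate $(z,J^+)$ is accepted with $Q$-probability at least $1-2\varepsilon$.

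In both cases, a random pair yields a candidate of excess risk at most $3\varepsilon$ with probability at least $\varepsilon^3$. Among $\lceil\varepsilon^{-4}\rceil$ pairs, this happens except with probability $e^{-1/\varepsilon}\le\varepsilon$.

The logarithm of the number of candidates is $O(1/\varepsilon+\log n)$. Empirical risk minimization over them, on $O(\varepsilon^{-3}+\varepsilon^{-2}\log n)$ fresh examples, loses at most a further $\varepsilon$ in expectation. This is a $5\varepsilon$-learner.

**Step 3: Every learner copies.** We may assume that the learner takes exactly $n$ examples. For each $l$, independently draw a uniform symmetric polynomial $p_l\in\mathbb F_{l-1}[X,Y,Z]$ of degree at most $n$ in each variable. Label an input $z_0$ by
$$z_l=\big(z_{l-1},\,p_l(z_{l-1},Y,Z)\big),\qquad l=1,\dots,N.$$
Any two such examples agree at all levels, so the optimal risk is zero. An $\alpha$-learner's output $(u,J)$ is therefore accepted by a test example with probability at least $1-\alpha$.

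Fix a level $l$. Let $a_1,\dots,a_n$ and $a$ be the prefixes at level $l-1$ of the training examples and the test example. Put $\pi(X)=\prod_i(X-a_i)$. Adding $\lambda\,\pi(X)\pi(Y)\pi(Z)$ to $p_l$, for $\lambda\in\mathbb F_{l-1}$, changes no training example.

Condition on all inputs, the learner's coins, the other polynomials, and $p_l$ up to such an addition. This fixes $a$ and $(u,J)$, and leaves $\lambda$ uniform. Write $u_l=(b,g)$. If neither $u_0$ nor the test input is a training input, then $\pi(a)\pi(b)\ne0$. The agreement condition $g(a,Z)=p_l(a,b,Z)$ then holds for at most one $\lambda$, and so with probability at most $2^{-k}$.

Apply this on each of the disjoint events $\max J=l$. The test input is a training input with probability at most $n2^{-\kappa}$. Therefore
$$1-\alpha\le\Pr[u_0\text{ is a training input}]+n2^{-\kappa}+2^{-k}.$$
Since $\kappa\le k$, the claimed bound holds on average over the polynomials, and hence for some choice of them. ∎
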